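# Automatic Orthonormality of the Generalized Tangent Kernel: A Proof from One Identity

Claude

*Autonomous unpublished manuscript*

## Abstract

Bai, Rosenberg and Xu relate standard gradient to natural gradient through the following theorem: any basis $\{b_i\}$ of a finite dimensional space of vector-valued functions is an orthonormal basis of the reproducing kernel Hilbert space (RKHS) of $\sum_i b_i(x)\otimes b_i(x')$. Their proof and the classical proofs rely on the fact that an RKHS is generated by its kernel sections, either directly or through the uniqueness of the RKHS. We show that this step can be removed. Applying one linear functional to the definition of the kernel gives an identity from which membership, spanning and orthonormality all follow. The proof covers the full statement and uses no result of RKHS theory. It does not even use the symmetry, positivity or completeness of the inner product.

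## 1 Introduction

Natural gradient (Amari, 1998) measures a parameter update with a metric on the space of functions, while standard gradient uses the Euclidean metric on the parameters. Bai, Rosenberg and Xu (2025) treat both through the Generalized Tangent Kernel (GTK), which includes the Neural Tangent Kernel of Jacot et al. (2018). Their main result, Theorem 4.2, says that the basis defining a GTK is orthonormal in the RKHS of that kernel. It follows that every basis of the tangent space defines a natural gradient, and that standard gradient is one of these.

As a statement about kernels, this theorem is classical. It is contained in the description of the RKHS of a sum of kernels (Aronszajn, 1950, §I.6) and in the description of an RKHS by a feature map (Carmeli et al., 2005, Proposition 1); see also Hotz and Telschow (2012, Remark 3.8 and §4.1). We know of three direct arguments. In each, a *section* is a function obtained by fixing one variable of the kernel.

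1. **Expansion in sections.** Bai et al. cite Manton and Amblard (2015) for the fact that each $b_i$ is a combination of sections. They derive relations for the coefficients, and then evaluate $\langle b_i,b_j\rangle$ as a double sum.
2. **Comparison of two spaces.** The shortest standard argument declares the $b_i$ orthonormal, checks that the resulting space has the right kernel, and invokes uniqueness of the RKHS. For the two ingredients, see Manton and Amblard (2015, Lemmas 2.4 and 2.7) on finite domains and Gheondea (2025, Theorem 2.11 and Proposition 2.9) in general. Once the check is made, uniqueness for this kernel is equivalent to the theorem, so its proof must be counted as part of the argument.
3. **Solving for the Gram matrix.** The treatment of scalar finite-rank kernels in *Sanity in Gaussianity* (2026) first realizes every combination of the $b_i$ by sections. It then identifies the RKHS with the completed span of the sections, and finally obtains the inner products from the reproducing property.

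All three pass through the span of the sections, and our proof does not. We extend the functional $\langle h,\cdot\rangle$ so that it can be applied to the $b_i$ before they are known to lie in the RKHS. The reproducing property then determines the values of the extension on the $b_i$, which is possible only if the $b_i$ were in the space already.

The third argument is the closest to ours, and we share its last step. Testing membership in a subspace by linear functionals is also standard. The contribution here is to combine the two in one computation that makes the structure theory unnecessary.

We fix definitions in §2. In §3 we prove the theorem, compare the proof with the standard one, and recover the natural gradient formula. In §4 we adapt the proof to linearly dependent families. Proofs of the supplementary results are in the Appendix.

## 2 The Theoretical Setup

Let $X$ be any set. All function spaces below are linear subspaces of $\{h\colon X\to\mathbb R^n\}$, and a dot denotes the Euclidean product on $\mathbb R^n$.

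**Definition 2.1 (RKHS).** A Hilbert space $\mathcal H$ of such functions is an *RKHS with kernel* $K\colon X\times X\to\mathbb R^{n\times n}$ if, for all $x\in X$, $v\in\mathbb R^n$ and $h\in\mathcal H$,

$$
K(\cdot,x)v\in\mathcal H
\qquad\text{and}\qquad
\langle h,K(\cdot,x)v\rangle=v\cdot h(x). \tag{1}
$$

**Definition 2.2 (Generalized Tangent Kernel).** Let $\mathcal F$ be a finite dimensional function space with basis $b_1,\dots,b_d$. The GTK of this basis is

$$
K(x,x')=\sum_i b_i(x)\otimes b_i(x')=\sum_i b_i(x)\,b_i(x')^T .
$$

Equivalently, its sections are

$$
K(\cdot,x)v=\sum_i \big(v\cdot b_i(x)\big)\,b_i . \tag{2}
$$

This is the matrix-valued kernel used in the proof of Bai et al., who write the section (2) as $K(x,\cdot)v$.

## 3 The Generalized Tangent Kernel and Its Gradients

### 3.1 Automatic Orthonormality

**Theorem 3.1 (Automatic Orthonormality; Bai et al., Theorem 4.2).** *Let $X$ be any set, let $\mathcal F\subset\{h\colon X\to\mathbb R^n\}$ be a finite dimensional space with basis $\{b_i\}$, and let $\mathcal H$ be an RKHS whose kernel is the GTK of this basis. Then $\{b_i\}$ is an orthonormal basis of $\mathcal H$.*

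*Proof.* Let $h\in\mathcal H$, and let $\lambda$ be any linear extension of $\langle h,\cdot\rangle$ from $\mathcal H$ to $\mathcal H+\mathcal F$. Applying $\lambda$ to (2) and using (1) gives $v\cdot h(x)=\sum_i (v\cdot b_i(x))\,\lambda(b_i)$ for all $x$ and $v$. That is,

$$
h=\sum_i\lambda(b_i)\,b_i . \tag{3}
$$

If some $b_j$ were outside $\mathcal H$, we could take $h=0$ and $\lambda(b_j)=1$, contradicting linear independence. So every $b_i$ lies in $\mathcal H$, and (3) reads $h=\sum_i\langle h,b_i\rangle b_i$. Hence the $b_i$ span $\mathcal H$, and comparing coefficients for $h=b_j$ gives $\langle b_j,b_i\rangle=\delta_{ij}$. $\square$

The extensions in this proof involve only finite dimensional linear algebra, and no continuity is required of them. Explicitly, if $b_j\notin\mathcal H$, complete its class to a basis of the finite dimensional quotient $(\mathcal H+\mathcal F)/\mathcal H$, and let $\lambda$ be the corresponding coordinate.

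**Remark 3.2 (Existence and uniqueness).** Theorem 3.1 applies to every RKHS with kernel $K$, so it proves that there is at most one. There is also at least one. Give $\mathcal F$ the inner product in which the $b_i$ are orthonormal. By (2), the sections lie in $\mathcal F$ and (1) holds for each $h=b_j$, hence for all $h\in\mathcal F$. Thus the Moore–Aronszajn theorem is not needed even to speak of *the* RKHS of a GTK. We denote its inner product by $\langle\cdot,\cdot\rangle_K$.

### 3.2 Comparison with the Standard Proof

Written out in full, with the shortcuts that finite rank allows, the second argument of §1 has four steps.

1. Construct the inner product on $\mathcal F$ and verify (1), as in Remark 3.2.
2. Show that the span $S$ of the sections has zero orthogonal complement in both $\mathcal F$ and $\mathcal H$.
3. Note that $S$ is finite dimensional, and use orthogonal projection onto $S$ to conclude that $\mathcal F=S=\mathcal H$.
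4. Show that the two inner products agree on pairs of sections, and extend the agreement to $S$ by bilinearity.

Identity (3) replaces steps 2–4. Step 1 is needed only to establish existence, which the original statement presupposes. In particular, the proof of Theorem 3.1 has no second inner product, no orthogonal projection and no expansion in sections.

The proof also needs fewer hypotheses, since the only property of $\langle\cdot,\cdot\rangle$ it uses besides (1) is bilinearity. It applies word for word, over any field, to any function space with a bilinear form satisfying (1). Over $\mathbb R$, symmetry, positive definiteness and completeness are therefore conclusions.

### 3.3 Natural Gradient for an Arbitrary Basis

For completeness, we recover the gradient formula of Bai et al. (Corollary 4.3), using their mixed metric. Let $(\mathcal M,\bar g)$ be an RKHS of functions $X\to\mathbb R^n$, and let $\phi\colon\mathcal W\to\mathcal M$ be an immersion of an open set $\mathcal W\subset\mathbb R^d$. Fix $w\in\mathcal W$, and put $f=\phi(w)$ and $\mathcal F=\operatorname{im}d\phi_w$.

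For finitely many data points $(x_s,y_s)$ and a differentiable function $L(z,y)$, the empirical loss $\ell(f)=\sum_sL(f(x_s),y_s)$ has differential

$$
d\ell_f(h)=\sum_s r_s\cdot h(x_s),\qquad r_s=\nabla_zL(f(x_s),y_s).
$$

**Corollary 3.3.** *Let $K$ be the GTK of any basis of $\mathcal F$, and let $P$ be the $\bar g$-orthogonal projection onto $\mathcal F$. Then*

$$
g(u,u')=\langle Pu,Pu'\rangle_K+\bar g(u-Pu,\,u'-Pu')
$$

*is a Hilbert inner product on $T_f\mathcal M=\mathcal M$ for which $P$ is orthogonal. The $g$-gradient $\nabla\ell_f$ exists and satisfies*

$$
P\nabla\ell_f=\sum_sK(\cdot,x_s)\,r_s . \tag{4}
$$

For $b_i=\partial\phi/\partial w^i$, equation (2) and the chain rule turn the right side of (4) into

$$
\sum_i\frac{\partial(\ell\circ\phi)}{\partial w^i}\,\frac{\partial\phi}{\partial w^i}.
$$

This is the image under $d\phi_w$ of the standard gradient. For a $\bar g$-orthonormal basis we have $g=\bar g$, and (4) is the usual natural gradient.

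## 4 The Non-Immersion Case

If $d\phi_w$ is not injective, the functions $\partial\phi/\partial w^i$ are linearly dependent and cannot be orthonormal. Identity (3) still holds, and a second application of $\lambda$ replaces independence in the proof of membership.

**Proposition 4.1.** *Let $b_1,\dots,b_d\colon X\to\mathbb R^n$ be arbitrary functions with span $\mathcal F$, and define $K$ by (2). An RKHS with kernel $K$ exists. Every such RKHS $\mathcal H$ equals $\mathcal F$ as a vector space, and*

$$
h=\sum_i\langle h,b_i\rangle b_i\qquad\text{for all }h\in\mathcal H .
$$

In other words, the $b_i$ form a Parseval frame. This conclusion is also known; compare the theorem of Papadakis in Paulsen and Raghupathi (2016, Chapter 2). The proof of Corollary 3.3 uses only that $\mathcal F$ is a finite dimensional RKHS with kernel $K$. Hence (4) remains valid for $b_i=\partial\phi/\partial w^i$ without the immersion assumption.

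## 5 Discussion

Automatic orthonormality follows from the reproducing property and the uniqueness of coefficients in a basis. Hilbert space theory enters only in Corollary 3.3, where a gradient is taken in the ambient space. That corollary concerns one parameter value $w$ at a time, and we have not considered patching its inner products into a Riemannian metric on all of $\mathcal M$. The proof of Theorem 3.1 also depends on the sum (2) being finite, as it is in the theorem of Bai et al., since an arbitrary linear functional need not commute with an infinite sum.

## Appendix A: Proofs for §3.3 and §4

*Proof of Corollary 3.3.* By Theorem 3.1 and Remark 3.2, $\langle\cdot,\cdot\rangle_K$ is an inner product on $\mathcal F$ with reproducing kernel $K$. So $g$ is an inner product, and the decomposition $\mathcal M=\mathcal F\oplus\ker P$ is orthogonal for both $g$ and $\bar g$. The two norms agree on $\ker P$ and are equivalent on the finite dimensional space $\mathcal F$, so they are equivalent on $\mathcal M$.

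Thus $(\mathcal M,g)$ is complete and its point evaluations are continuous. In particular $d\ell_f$ is continuous, and the Riesz representation theorem gives $\nabla\ell_f$. For every $h\in\mathcal F$,

$$
\langle h,P\nabla\ell_f\rangle_K
=g(h,\nabla\ell_f)
=\sum_s r_s\cdot h(x_s)
=\Big\langle h,\sum_sK(\cdot,x_s)r_s\Big\rangle_K .
$$

Both sides of (4) lie in $\mathcal F$, so they are equal. $\square$

*Proof of Proposition 4.1.* The derivation of (3) did not use independence. If some $b_j$ were outside $\mathcal H$, take $h=0$ and $\lambda(b_j)=1$ as before. Applying $\lambda$ to (3) gives $0=\sum_i\lambda(b_i)^2\ge1$, a contradiction. So every $b_i$ lies in $\mathcal H$, and (3) gives both the stated expansion and $\mathcal H=\mathcal F$.

For existence, define $B\colon\mathbb R^d\to\mathcal F$ by $Bc=\sum_ic_ib_i$. Choose an orthonormal basis $u_1,\dots,u_d$ of $\mathbb R^d$ whose last $d-r$ vectors span $\ker B$. Then $Bu_1,\dots,Bu_r$ is a basis of $\mathcal F$. Since $\sum_a u_au_a^T=I$,

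$$
K(x,x')=\sum_{a=1}^r(Bu_a)(x)\,(Bu_a)(x')^T .
$$

So $K$ is the GTK of this basis, and Remark 3.2 applies. $\square$
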